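\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\eldim}{\mathsf{effLdim}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}

\title{Forks and the Limits of Effective Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy and Steifer (2024) proved that effective Littlestone dimension 1 guarantees computable online learning, that dimension 2 does not, and that any finite dimension does if the learner knows an upper bound on the numbers it will be asked about. We determine how far these results extend when the bound on the Littlestone dimension is replaced by an arbitrary hereditary combinatorial condition with a computable witness. Such a condition guarantees computable online learning if and only if it forbids a threshold pattern, an explicit pattern that we call a fork, and the complement of a fork. It follows that no monotone combinatorial dimension has an effective version that characterizes computable online learning. If the learner receives $k$ successive upper bounds, then under any condition that forbids a threshold pattern the worst-case number of mistakes is $\rho k+O(1)$, where the integer $\rho$ is determined by the forks that the condition allows. For effective Littlestone dimension $d\ge 1$, the worst case is exactly $(d-1)k+1$.
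\end{abstract}

\section{Introduction}

The VC dimension and the Littlestone dimension tell us when a hypothesis class can be learned by some function of the data. They do not tell us when this function can be computed~\cite{agarwal,sterkenburg,hasrati}. For PAC learning there is a simple repair. One asks for a \emph{witness}, a Turing machine that receives a set of $d+1$ points and names a labeling of it that the class does not realize. A class has such a witness for some $d$ exactly when it has a total computable improper PAC learner~\cite{sterkenburg,witness}.

Delle Rose, Kozachinskiy and Steifer~\cite{dks} tried the same repair for online learning. Their witness receives a Littlestone tree of depth $d+1$ and names a non-realizable leaf, and the least possible $d$ is the \emph{effective Littlestone dimension}. They showed that for $d=1$ there is a total computable learner with one mistake, while for $d=2$ there may be no computable learner with any mistake bound. They also showed that $d$ mistakes suffice if an upper bound on the numbers is announced in advance. Kaloci\'nski and Steifer~\cite{universal} later listed the characterization of computable mistake-bounded learning as an open question.

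Is the Littlestone dimension just the wrong quantity to make effective? And what, beyond dimension 1, would be enough? Witnesses make sense for any hereditary condition on finite 0--1 matrices, where rows are functions and columns are points: given a forbidden matrix, the witness must name a row that the class does not realize. In this paper we classify all such conditions.

One obstacle is classical, namely the threshold matrix $T_n$. The other is the \emph{fork} $F_n$. It consists of the indicators of the sets $A_i$ and $A_i\cup\{x_i\}$ for $i=1,\ldots,n$, where the $A_i$ are disjoint sets of size $n$ and the $x_i$ are $n$ further points. For example,
\[
T_3=\begin{pmatrix}1&1&1\\0&1&1\\0&0&1\end{pmatrix},\qquad
F_3=\left(\begin{array}{c|c|c}
1110&0000&0000\\ 1111&0000&0000\\
0000&1110&0000\\ 0000&1111&0000\\
0000&0000&1110\\ 0000&0000&1111
\end{array}\right).
\]
We write $\overline{F}_n$ for $F_n$ with 0 and 1 exchanged. Our results are as follows.

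\begin{itemize}
\item A condition with a witness guarantees computable online learning if and only if, for some $n$, it forbids $T_n$, $F_n$ and $\overline{F}_n$ (Theorem~\ref{thm_dichotomy}). If it does, there is always a total learner whose mistake bound depends only on the condition. If it does not, some class with a witness has no partial computable learner that makes finitely many mistakes on each function.

\item No monotone combinatorial dimension, made effective by a witness, characterizes computable online learning (Corollary~\ref{cor_nogo}). If its finiteness is necessary, then it is not sufficient.

\item An effectively closed class of Littlestone dimension $d$ that avoids $F_n$ and $\overline{F}_n$ has a total computable learner with $O(n+d^3\log n)$ mistakes. The linear dependence on $n$ is necessary already for $d=2$ (Theorem~\ref{thm_learner} and Proposition~\ref{prop_linear}).

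\item Suppose that the game has $k$ stages, each with its own announced upper bound on the numbers. For every condition that forbids some $T_n$, the worst-case number of mistakes of computable learners is $\rho k+O(1)$. Here $\rho$ is a combinatorial parameter that we call the \emph{fork rank} (Theorem~\ref{thm_lower} and Corollary~\ref{cor_rate}).

\item For effective Littlestone dimension $d\ge1$, this worst case is exactly $(d-1)k+1$ (Theorem~\ref{thm_exact}). The three results of~\cite{dks} recalled above correspond to $d=1$, to $d=2$ with $k\to\infty$, and to $k=1$.
\end{itemize}

Our lower bounds adapt the diagonalization of~\cite[Theorem 10]{dks}. The matching upper bounds rest on a decomposition theorem for classes without forks. It shows that, once thresholds are excluded, a condition can fail only by leaving room for this diagonalization.

Describing computable information about a single function by a family of allowed matrices is standard in the theory of bounded queries and partial information classes~\cite{bks,nt}. A central question there, as in Kummer's cardinality theorem~\cite{kummer}, is when such information makes the function computable. We ask when it makes a whole class learnable. Information of the opposite kind, an enumeration of programs for the members of the class, is known to suffice for every finite Littlestone dimension~\cite{assos,ks}.

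\section{Preliminaries}

A \emph{class} over a set $X$ is a subset of $\{0,1\}^X$. It is a \emph{hypothesis class} if $X=\N$, and a \emph{pattern} if $X$ is finite. A \emph{sample} is a finite sequence of pairs $(x,c)\in X\times\{0,1\}$. For a class $H$ and a sample $S$, let $H_S$ be the set of all $f\in H$ that are \emph{consistent} with $S$, meaning that $f(x)=c$ for all pairs $(x,c)$ of $S$. We call $S$ \emph{realizable} if $H_S\neq\varnothing$. We write $H^x_c$ for $H_{(x,c)}$, and $H|_Y$ for the class of restrictions of members of $H$ to $Y$.

A \emph{learner} is a partial function $L$ that maps a sample $S$ and a number $x$ to a bit $L(S,x)$. It is a learner \emph{for} $H$ if it is defined whenever $S$ is realizable by $H$, and it is \emph{total} if it is always defined. On a sequence $(x_1,c_1)(x_2,c_2)\ldots$, it makes a \emph{mistake} in round $i$ if its value on the first $i-1$ pairs and $x_i$ is not $c_i$. Mistake bounds refer to sequences labeled by a member of $H$, called the \emph{target}. Computable learners may be partial unless we say otherwise.

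We also consider learning \emph{in stages}. Each stage begins with the announcement of a number $N$ and continues with zero or more rounds in which only numbers $x\le N$ are asked. A \emph{staged learner} sees the whole history, including the announcements, but is not told the number of stages. It is a staged learner for $H$ if it is defined on every legal question after every history whose sample is realizable by $H$. The case of one stage is the bounded regime of~\cite{dks}. An ordinary learner is a staged learner that ignores the announcements. Conversely, a staged learner becomes an ordinary one if each question $x$ is treated as a separate stage with bound $x$.

A \emph{Littlestone tree} is a complete binary tree whose inner nodes are labeled by points, with the two edges leaving each inner node labeled by 0 and 1. The path to a leaf thus spells a sample. A class \emph{shatters} the tree if all these samples are realizable. The \emph{Littlestone dimension} $\ldim(H)$ is the supremum of the depths of shattered trees, with $\ldim(\varnothing)=-1$. The \emph{effective Littlestone dimension} $\eldim(H)$ is the least $d\ge0$ for which some Turing machine finds a non-realizable leaf in every tree of depth $d+1$.

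\begin{prop}[\cite{littlestone}]\label{prop_littlestone}
Let $H$ be a non-empty class.
\begin{enumerate}[(a)]
\item The best mistake bound of a learner for $H$, not necessarily computable, is $\ldim(H)$.
\item If $\ldim(H)$ is finite, then $\min\{\ldim(H^x_0),\ldim(H^x_1)\}<\ldim(H)$ for every $x$.
\end{enumerate}
\end{prop}

Littlestone's \emph{standard optimal algorithm} (SOA) for a pattern $C$ keeps the set $W$ of members of $C$ that agree with the labels it has seen. On $x$ it predicts the bit $c$ that maximizes $\ldim(W^x_c)$, choosing 0 in case of a tie. While $W$ is non-empty, each mistake lowers $\ldim(W)$. Given the table of $C$, the SOA is computable and always answers.

Let $T_n$ be the pattern $\{h_1,\ldots,h_n\}$ over $\{1,\ldots,n\}$ in which $h_i(j)=1$ if and only if $i\le j$. A class $H$ over $X$ \emph{contains} a pattern $C$ over $Y$ if there is an injection $\iota\colon Y\to X$ such that every member of $C$ equals $f\circ\iota$ for some $f\in H$. Containment is transitive.

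\begin{thm}[\cite{shelah,hodges}; see {\cite[Theorem 3]{almm}}]\label{thm_shelah}
If $\ldim(H)\ge 2^n$, then $H$ contains $T_n$.
\end{thm}

\begin{thm}[{\cite[Theorem 12]{dks}}]\label{thm_computable}
If $\eldim(H)$ is finite, then every member of $H$ is computable.
\end{thm}

A hypothesis class is \emph{effectively closed} if there is an enumerable set of samples such that the class consists of all functions consistent with none of them. Such a class is compact in the product topology. By compactness, the set of all its non-realizable samples is enumerable~\cite[Proposition 5]{dks}.

\begin{prop}\label{prop_approx}
Let $H$ be effectively closed. There is an algorithm that, given a sample $S$, a finite $Y\subseteq\N$ and $r\ge0$ with $\ldim(H_S|_Y)\le r$, outputs a pattern $C\supseteq H_S|_Y$ over $Y$ with $\ldim(C)\le r$.
\end{prop}
\begin{proof}
Start with $C=\{0,1\}^Y$. Delete $h$ from $C$ when $S$, followed by the graph of $h$, is enumerated as non-realizable. Stop as soon as $\ldim(C)\le r$. This happens at the latest when $C$ becomes $H_S|_Y$.
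\end{proof}

\section{Effective conditions and forks}

A \emph{condition} is a set $\cP$ of patterns such that every pattern contained in a member of $\cP$ is also in $\cP$. Patterns outside $\cP$ are \emph{forbidden}. We do not assume that $\cP$ is decidable. A class \emph{satisfies} $\cP$ if it contains no forbidden pattern. A hypothesis class $H$ satisfies $\cP$ \emph{effectively} if there is a Turing machine, the \emph{witness}, that on every forbidden pattern $C$ over a finite $Y\subseteq\N$ halts and outputs a member of $C\setminus H|_Y$.

Our main example is the condition $\cL_d=\{C\mid \ldim(C)\le d\}$.

\begin{prop}\label{prop_witness}
\begin{enumerate}[(a)]
\item An effectively closed class that satisfies $\cP$ satisfies it effectively.
\item Let $H$ satisfy $\cP$ effectively, and let $\cQ$ be an enumerable set of forbidden patterns. Then $H$ is a subset of an effectively closed class that contains no pattern from $\cQ$.
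\item The following are equivalent: $\eldim(H)\le d$; $H$ is a subset of an effectively closed class of Littlestone dimension at most $d$; $H$ satisfies $\cL_d$ effectively.
\end{enumerate}
\end{prop}
\begin{proof}
For (a), some member of a given forbidden pattern is not realizable, and we wait until one is enumerated as such.

For (b), run the witness on all copies of patterns from $\cQ$ over subsets of $\N$. Let $\widehat H$ consist of the functions that extend none of its outputs. This class is effectively closed, includes $H$, and misses a member of each of these copies.

The same two arguments, with trees of depth $d+1$ and their leaves in place of patterns and their members, give the first equivalence in (c). The second follows from (a) and (b), because a witness for a class is also a witness for its subsets.
\end{proof}

In the same way, bounds on the effective VC dimension~\cite{witness} and on the effective threshold dimension~\cite{dks} are instances of our definition.

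We now generalize the fork $F_n$ by replacing each point $x_i$ with a pattern. Let $r,n\ge1$. The domain of an \emph{$(r,n)$-fork} is a disjoint union of finite \emph{heads} $X_1,\ldots,X_n$ and \emph{handles} $A_1,\ldots,A_n$. It carries a 0--1 function $\beta$, the \emph{background}. The handle $A_i$ consists of $n$ points of background $c$ for each value $c\in\beta(X_i)$, so it has $n$ or $2n$ points. Each head $X_i$ carries a pattern $K_i$ with $\ldim(K_i)\ge r$. For every $i$ and every $h\in K_i$, the fork has one member, said to have \emph{index} $i$, which equals
\[
h \text{ on } X_i,\qquad 1-\beta \text{ on } A_i,\qquad \beta \text{ everywhere else}.
\]
If all pairs $(K_i,\beta|_{X_i})$ are copies of one pair $(K,b)$, we denote the fork by $F_n(K,b)$. When $K$ consists of both functions on a single point, this is $F_n$ for $b=0$ and $\overline F_n$ for $b=1$.

An $(r,n+1)$-fork contains an $(r,n)$-fork, $F_{n+1}(K,b)$ contains $F_n(K,b)$, and $T_{n+1}$ contains $T_n$. Thus, in an assumption that such patterns are forbidden, we may always increase $n$.

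The \emph{fork rank} $\rho(\cP)$ is the supremum of all $r\ge1$ such that, for every $n$, some $(r,n)$-fork belongs to $\cP$. It is 0 if there is no such $r$.

\begin{lem}\label{lem_uniform}
Every $(1,2n)$-fork contains $F_n$ or $\overline F_n$. If $\rho(\cP)\ge r\ge1$, then there is a pair $(K,b)$ with $\ldim(K)\ge r$ such that $F_n(K,b)\in\cP$ for all $n$.
\end{lem}
\begin{proof}
In each head of an $(r,m)$-fork, keep only the labels of one shattered tree of depth $r$. Fewer than $2^r$ points remain. Hence, up to renaming points, the restricted pair $(K_i,\beta|_{X_i})$ has one of $t_r$ possible types, where $t_r$ is finite and $t_1=2$. If $m\ge t_rn$, then $n$ of the heads have the same type $(K,b)$. These heads, suitable parts of their handles, and the members with the corresponding indices form a copy of $F_n(K,b)$. This proves the first claim. If $\rho(\cP)\ge r$, then one type serves for infinitely many $n$, and therefore for all $n$.
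\end{proof}

In particular, $\rho(\cP)=0$ if and only if $\cP$ forbids both $F_n$ and $\overline F_n$ for some $n$.

For example, $\rho(\cL_d)=d-1$ for $d\ge1$. Indeed, an $(r,2)$-fork has dimension at least $r+1$, because a point of $A_1$ separates two subclasses of dimension at least $r$. On the other hand, $F_n(K,b)$ can be learned with $\ldim(K)+1$ mistakes: predict $\beta$ until the first mistake reveals the index, and then use the SOA on the head.

\section{Forks vs.\ computable online learning}

\begin{thm}\label{thm_lower}
Let $\rho(\cP)\ge r\ge1$. There is a class $H$ that satisfies $\cP$ effectively and has the following property. For every computable staged learner for $H$, there is an infinite play, labeled by a single member of $H$, in which the learner makes at least $r$ mistakes in every stage.
\end{thm}

As in~\cite[Theorem 10]{dks}, we give each learner its own block of the domain, and we keep restricting the class while we wait for the learner to answer. Here we need to control exactly which patterns appear. We state the construction in a form that we will use three times.

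\begin{lem}\label{lem_diag}
Let $X$ be a non-empty finite set, let $b\colon X\to\{0,1\}$, and let $K_1,K_2,\ldots$ be a computable sequence of non-empty patterns over $X$. Identify $\N$ computably with $\N\times\N\times X$. Call $\{e\}\times\N\times X$ the $e$th \emph{block} and $\{e\}\times\{t\}\times X$ its $t$th \emph{cell}, and put $\beta(e,t,x)=b(x)$. There is an effectively closed class $H=\{\beta\}\cup\bigcup_e H_e$, with all $H_e$ non-empty, such that the following hold.
\begin{enumerate}[(i)]
\item In the $e$th block there is a non-empty, finite or infinite, sequence of \emph{used} cells. Every member of $H_e$ belongs to $K_j$ on the $j$th of these cells, and equals $\beta$ outside these cells.
\item Members of $H_e$ can differ from each other only on the last used cell of the block. If there is no last one, $H_e$ has a single member.
\item For every computable staged learner for $H$, there is an infinite play, labeled by a member of $H$, with at least $\ldim(K_j)$ mistakes in the $j$th stage for every $j$.
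\end{enumerate}
\end{lem}
\begin{proof}
Let $L_0,L_1,\ldots$ be an effective list of all partial computable staged learners. For each $e$ we run a process that plays against $L_e$ and enumerates restrictions on the $e$th block. At time $t=0,1,\ldots$ it deals with the $t$th cell.

If no stage is in progress at time $t$, the process starts the next stage, say the $j$th. It declares the $t$th cell used and imposes the restriction ``on this cell, the function belongs to $K_j$''. It announces to $L_e$ the largest number in this cell as the bound. It also picks a tree of depth $\ldim(K_j)$, labeled by points of this cell and shattered by $K_j$.

If a stage is in progress at time $t$, the process imposes the restriction ``on the $t$th cell, the function equals $\beta$''. It then performs one more computation step of the following walk from the root of the current tree. At an inner node, run $L_e$ on the history so far and the label of the node. When $L_e$ answers, record the opposite bit as the true label and follow the corresponding edge. At a leaf, choose $h\in K_j$ consistent with the path, impose the restriction ``on the $j$th used cell, the function equals $h$'', and end the stage.

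Let $H_e$ consist of the functions that obey all these restrictions and equal $\beta$ outside the $e$th block. The restrictions fix the values on every cell, with one possible exception: if the $j$th stage never ends, then every member of $K_j$ is allowed on the $j$th used cell, which is the last one. So $H_e$ is non-empty, and (i) and (ii) hold.

A function lies outside $H$ if and only if, for some $e$, it differs from $\beta$ at a point of the $e$th block and, in addition, either differs from $\beta$ at a point of another block or violates a restriction of the $e$th process. Each such event is certified by a finite sample, and these samples can be enumerated. Hence $H$ is effectively closed.

Suppose that some stage of the $e$th process never ends. Then $L_e$ fails to halt at a node of the current tree. The history at that moment is realizable by $H_e$, because the tree is shattered by $K_j$. So $L_e$ is not a learner for $H$. Therefore, if $L_e$ is a learner for $H$, all stages end. In that case the unique member of $H_e$ labels the whole play, and all $\ldim(K_j)$ predictions of the $j$th stage are wrong.
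\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Take $(K,b)$ from Lemma~\ref{lem_uniform} and apply Lemma~\ref{lem_diag} with $K_j=K$ for all $j$. By Proposition~\ref{prop_witness}(a), it remains to check that $H$ satisfies $\cP$. We show that for every finite $Y\subseteq\N$, the pattern $H|_Y$ is contained in $F_n(K,b)$ with $n=|Y|+2$.

Give the blocks that meet $Y$ distinct indices from $\{1,\ldots,n-2\}$. Let $y\in Y$ lie in the $e$th block, and let $i$ be the index of this block. If $y$ is in the last used cell, map it to the corresponding point of the head $X_i$. Otherwise all members of $H_e$ take the same value at $y$.
\begin{itemize}
\item If this value is $1-\beta(y)$, map $y$ to a fresh point of $A_i$ with background $\beta(y)$.
\item If this value is $\beta(y)$, then all members of $H$ take it. Map $y$ to a fresh point of $A_n$ with background $\beta(y)$.
\end{itemize}
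There are enough fresh points, since $\beta(y)$ is a value of $b$ and $n>|Y|$.

Under this injection, a member of $H_e$ agrees on $Y$ with the member of the fork that has index $i$ and the same $h\in K$ on the head. If the block has no last used cell, any $h$ will do. The remaining members of $H$ are $\beta$ and those coming from blocks that miss $Y$. They equal $\beta$ on $Y$, and so they agree with any member of the fork of index $n-1$.
\end{proof}

\section{Learning in the absence of forks}

Throughout this section we fix $d\ge1$, $r\ge0$ and $n\ge2$, and we put
\[
q=2^{r+1},\qquad p=q+2n,\qquad \lambda=4npq,\qquad R=\lambda^{qd+1},\qquad s=pR,\qquad m=s^{(d+1)^2}.
\]
Let $g\colon\N\to\{0,1\}$. A sample $S$ \emph{exhausts} a bit $c$ if it has the pair $(x,1-c)$ for at least $n$ distinct points $x$ with $g(x)=c$. Let $E_g(S)$ be the set of all $x$ such that $S$ exhausts $g(x)$. We call $g$ a \emph{center} of a hypothesis class $V$ if
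\[
\ldim\bigl(V_S|_{E_g(S)}\bigr)\le r\qquad\text{for every sample } S.
\]
A center need not belong to $V$. For $r=0$ and $g=0$, the definition says that two distinct members of $V$ have fewer than $n$ common ones.

\begin{thm}\label{thm_decomposition}
Let $H$ be an effectively closed class with $\ldim(H)\le d$ that contains no $(r+1,n)$-fork. Then $H$ is a union of at most $m$ classes of the form $H_U$, where $U$ is a sample, each of which has a computable center.
\end{thm}

We need three lemmas, in which $H$ is as in the theorem. The first uses a drop in dimension to obtain a polynomial Ramsey bound, an idea known from stable graphs~\cite{ms} and from sunflowers in Littlestone classes~\cite{fps}.

\begin{lem}\label{lem_independent}
Let $g\colon\N\to\{0,1\}$. For $i=1,\ldots,R$, let $Y_i$ be a set of at most $p$ points, and let $f_{i,1},\ldots,f_{i,q}\in H$. Assume that $f_{i,a}$ agrees with $g$ on $Y_j$ for all $a$ whenever $i>j$. Then there are $n$ indices such that $f_{i,a}$ agrees with $g$ on $Y_j$ for all $a$ and all distinct $i,j$ among them.
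\end{lem}
\begin{proof}
Say that indices $i<j$ \emph{conflict} if $f_{i,a}(x)\neq g(x)$ for some $a$ and some $x\in Y_j$. Assume for contradiction that among any $n$ indices, two conflict. For a non-empty set $I$ of indices, put
\[
w(I)=\sum_{a=1}^q\ldim\{f_{i,a}\mid i\in I\}\in\{0,\ldots,qd\}.
\]
We claim that every $I$ with $|I|\ge\lambda$ has a subset of size at least $|I|/\lambda$ on which $w$ is smaller. Applying this $qd+1$ times, starting from all $R$ indices, gives a non-empty set on which $w$ is negative, which is absurd.

Let $I'$ consist of the $\lceil|I|/2\rceil$ smallest elements of $I$, and let $I''=I\setminus I'$. Repeatedly pick the largest remaining index of $I'$ and remove it, together with all remaining indices that conflict with it. No two picked indices conflict, so $I'$ is used up in fewer than $n$ steps. Hence some $j\in I'$ conflicts with at least $|I|/(2n)-1\ge|I|/(4n)$ smaller indices of $I'$.

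There are at most $pq$ pairs $(a,x)$ with $x\in Y_j$. So for one of them there is $J\subseteq I'$ with $|J|\ge|I|/\lambda$ such that $f_{i,a}(x)\neq g(x)$ for all $i\in J$. On the other hand, $f_{i,a}(x)=g(x)$ for all $i\in I''$, because these indices exceed $j$. By Proposition~\ref{prop_littlestone}(b), the $a$th summand of $w$ drops when we pass from $I$ to one of $J$ and $I''$. No summand increases, and both sets have size at least $|I|/\lambda$.
\end{proof}

The second lemma says that any function becomes a center once we condition on a bounded number of its values.

\begin{lem}\label{lem_center}
For every $V\subseteq H$ and every $g\colon\N\to\{0,1\}$, there is a sample $U$ of length less than $s$, consistent with $g$, such that $g$ is a center of $V_U$.
\end{lem}
\begin{proof}
Assume that there is no such sample. We construct samples $U_0,\ldots,U_R$, consistent with $g$, where $U_0$ is empty and $U_i$ has length at most $ip$.

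Let $1\le i\le R$. The sample $U_{i-1}$ is shorter than $s$, so $g$ is not a center of $V_{U_{i-1}}$. Thus there are a sample $S$ and a tree of depth $r+1$, labeled by points of $E_g(S)$, whose leaves are realized by functions $f_{i,1},\ldots,f_{i,q}\in V$ consistent with both $U_{i-1}$ and $S$. Let $X_i$ be the set of labels of this tree. Every $c\in g(X_i)$ is exhausted by $S$, so we can choose $n$ points at which $g$ equals $c$ and which $S$ labels by $1-c$. Let $A_i$ be the set of chosen points, and let $Y_i=X_i\cup A_i$. Then $|Y_i|\le p$. We obtain $U_i$ by appending the graph of $g|_{Y_i}$ to $U_{i-1}$.

The functions $f_{i,1},\ldots,f_{i,q}$ take both values at each point of $X_i$, all equal $1-g$ on $A_i$, and all equal $g$ on $Y_1\cup\dots\cup Y_{i-1}$. In particular, the sets $X_1,A_1,X_2,A_2,\ldots$ are pairwise disjoint. Take the $n$ indices given by Lemma~\ref{lem_independent}. The corresponding functions, restricted to the union of the corresponding sets $Y_i$, form an $(r+1,n)$-fork with heads $X_i$, handles $A_i$ and background $g$. This contradicts the assumption on $H$.
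\end{proof}

It remains to choose computable functions $g$ for which repeated use of Lemma~\ref{lem_center} quickly covers $H$. For $f\in H$, let the \emph{local dimension} $\ell(f)\in\{0,\ldots,d\}$ be the minimum of $\ldim(H_S)$ over all samples $S$ consistent with $f$. This is Shelah's 2-rank of a type~\cite{shelah}, and the next lemma is a standard property of it. For a non-empty class $V=H_S$, let $\ell(V)$ be the maximum of $\ell$ on $V$, and let $G(V)$ be the set of members of $V$ at which it is attained.

\begin{lem}\label{lem_finite}
The set $G(V)$ is finite.
\end{lem}
\begin{proof}
For $f\in V$, let $S_f$ be a sample at which the minimum defining $\ell(f)$ is attained. Let $f'\in H_{S_f}$ differ from $f$ at a point $x$. By minimality, $(H_{S_f})^x_{f(x)}$ has the same dimension $\ell(f)$ as $H_{S_f}$. Hence $(H_{S_f})^x_{f'(x)}$ has smaller dimension, and $\ell(f')<\ell(f)$.

By compactness, $V$ is covered by the classes $H_{S_f}$ for finitely many $f\in V$. Every member of $V$ other than these $f$ has smaller local dimension than one of them, so it is not in $G(V)$.
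\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_decomposition}]
For a non-empty class $V=H_S$, put
\[
\pi(V)=(d+1)\,\ell(V)+\ldim(G(V)),\qquad\text{so that}\qquad 0\le\pi(V)<(d+1)^2.
\]
We show by induction on $\pi(V)$ that $V$ is a union of at most $s^{\pi(V)+1}$ classes of the required form. The theorem is the case $V=H$.

Write $G=G(V)$. Let $g(x)$ be the bit $c$ that maximizes $\ldim(G^x_c)$, and 0 in case of a tie. By Proposition~\ref{prop_littlestone}(b),
\begin{equation}\label{eq_drop}
\ldim\bigl(G^x_{1-g(x)}\bigr)<\ldim(G)\qquad\text{for every } x.
\end{equation}
The bit $g(x)$ depends only on the tuple $(f(x))_{f\in G}$. The set $G$ is finite, and its members are computable by Proposition~\ref{prop_witness}(c) and Theorem~\ref{thm_computable}. Therefore $g$ is computable.

Take $U$ from Lemma~\ref{lem_center}. The class $V$ is the union of $V_U$, which has center $g$, and of at most $s-1$ classes $V'=V^x_{1-g(x)}$, one for each point $x$ of $U$. Consider a non-empty $V'$. If it meets $G$, then $\ell(V')=\ell(V)$ and $G(V')=G^x_{1-g(x)}$, so $\pi(V')<\pi(V)$ by~\eqref{eq_drop}. If it does not meet $G$, then $\ell(V')<\ell(V)$, and again $\pi(V')<\pi(V)$. By induction, the total number of classes is at most $1+(s-1)s^{\pi(V)}\le s^{\pi(V)+1}$.
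\end{proof}

We now turn the decomposition into a learner. The samples $U$ and programs for the centers are built into it. As in~\cite[Corollary 14]{dks}, we do not claim that the learner can be computed from a witness.

\begin{thm}\label{thm_learner}
Let $H$ be an effectively closed class with $\ldim(H)\le d$ that contains no $(r+1,n)$-fork.
\begin{enumerate}[(a)]
\item $H$ has a total computable staged learner that makes at most $rk+m(2n+2r+1)$ mistakes in $k$ stages, for every $k$.
\item If $r=0$, then $H$ has a total computable ordinary learner with at most $3(2n+\log_2m)=O(n+d^3\log n)$ mistakes.
\end{enumerate}
\end{thm}
\begin{proof}
We first construct a staged learner for one class $V=H_U$ with a computable center $g$. Let $S$ denote the sample seen before the current round. A \emph{period} is a maximal sequence of consecutive rounds within one stage during which the set of bits exhausted by $S$ is non-empty and does not change. Once non-empty, this set changes at most once. Hence $k$ stages have at most $k+1$ periods.

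At the start of a period, let $N$ be the current bound and let $Y=E_g(S)\cap\{0,\ldots,N\}$. By Proposition~\ref{prop_approx}, the learner computes a pattern $C\supseteq V_S|_Y$ with $\ldim(C)\le r$, and it starts the SOA for $C$. This computation halts on every history, realizable or not, because $g$ is a center. On a question $x$, the learner acts as follows.
\begin{itemize}
\item If $x$ was asked before, it repeats the first label given to $x$.
\item If $x$ is new and $x\notin E_g(S)$, it predicts $g(x)$.
\item Otherwise, it passes $x$ to the SOA of the current period.
\end{itemize}
Suppose that the target is in $V$. The first rule never errs. The second errs at most $n$ times for each value of $g(x)$, because after that the value is exhausted. The third errs at most $r$ times per period. So the learner makes at most $2n+r(k+1)$ mistakes in $k$ stages.

For (a), use the learners of the classes from Theorem~\ref{thm_decomposition} one after another. Let $k_j$ count the stages during which the $j$th learner has been active. We abandon this learner as soon as it has made more than $2n+r(k_j+1)$ mistakes, and we start the next one with an empty history and the current bound. If no learner is left, we predict 0. This does not happen when the target is in $H$, since a learner whose class has the target as a member is never abandoned. Two consecutive learners share only one stage, so $\sum_jk_j\le k+m$. The number of mistakes is at most
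\[
\sum_j\bigl(2n+r(k_j+1)+1\bigr)\le rk+m(2n+2r+1).
\]

For (b), treat each question as a separate stage. We get at most $m$ total computable ordinary learners, one of which makes at most $2n$ mistakes. Combine them by the weighted majority algorithm~\cite{lw}: start with weights 1, predict with the heavier side, and halve the weight of every learner that errs. Each mistake of the vote multiplies the total weight by at most $3/4$. After $M$ mistakes we therefore have $2^{-2n}\le m(3/4)^M$, which gives $M\le3(2n+\log_2m)$. For $r=0$ we have $\log s=O(d\log n)$, and so $\log m=O(d^3\log n)$.
\end{proof}

By Lemma~\ref{lem_uniform}, the bound $O(n+d^3\log n)$ holds for every effectively closed class of dimension at most $d$ that contains neither $F_n$ nor $\overline F_n$. For fixed $d\ge2$ it is optimal up to a constant factor.

\begin{prop}\label{prop_linear}
For every $n\ge2$, there is an effectively closed class of Littlestone dimension at most 2 that contains neither $F_n$ nor $\overline F_n$ and has no computable learner with fewer than $n$ mistakes.
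\end{prop}
\begin{proof}
Apply Lemma~\ref{lem_diag} with a one-point set $X$ and $b=0$. Let $K_j$ consist of both functions for $j\le n$, and of the zero function for $j>n$. The lower bound is (iii). Every member of $H$ has at most $n$ ones, while $F_n$ and $\overline F_n$ have members with $n+1$ and $n^2$ ones, respectively. A learner that predicts 0 until its first mistake is left with at most two candidates, so $\ldim(H)\le2$.
\end{proof}

\section{The dichotomy}

\begin{cor}\label{cor_rate}
Let $\cP$ be a condition that forbids some $T_n$. Then $\rho(\cP)$ is finite, and there is a constant $M_\cP$ such that every class satisfying $\cP$ effectively has a total computable staged learner with at most $\rho(\cP)\,k+M_\cP$ mistakes in $k$ stages. The coefficient of $k$ is optimal, even for partial learners.
\end{cor}
\begin{proof}
By Theorem~\ref{thm_shelah}, the patterns in $\cP$ have bounded Littlestone dimension, so $r=\rho(\cP)$ is finite. Choose $n\ge2$ such that $T_n$ and all $(r+1,n)$-forks are forbidden. These patterns form an enumerable set. By Proposition~\ref{prop_witness}(b), a class that satisfies $\cP$ effectively is a subset of an effectively closed class that contains none of them. The latter class has dimension less than $2^n$, and we apply Theorem~\ref{thm_learner}(a) to it. Optimality is Theorem~\ref{thm_lower}.
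\end{proof}

\begin{thm}\label{thm_dichotomy}
For every condition $\cP$, the following are equivalent.
\begin{enumerate}[(a)]
\item For some $n$, the patterns $T_n$, $F_n$ and $\overline F_n$ are all forbidden.
\item There is $M$ such that every class satisfying $\cP$ effectively has a total computable learner with at most $M$ mistakes.
\item Every class satisfying $\cP$ effectively is included in some uniformly computable sequence of total functions.
\item Every class satisfying $\cP$ effectively has a computable learner that makes finitely many mistakes on each infinite sequence labeled by a member of the class.
\end{enumerate}
\end{thm}
\begin{proof}
If (a) holds, then $\rho(\cP)=0$ by Lemma~\ref{lem_uniform}. Corollary~\ref{cor_rate}, with one stage per question, gives (b).

The next two implications are standard; see~\cite[Lemma 1]{dks} and~\cite{universal}. Suppose that a learner $L$ makes finitely many mistakes on every sequence labeled by $f$. Then $f=L(S,\cdot)$ for some sample $S$, since otherwise every sample consistent with $f$ could be extended by one more mistake. For a total computable $L$, the functions $L(S,\cdot)$ are uniformly computable, so (b) implies (c). Given (c), predicting with the first function of the sequence that is consistent with the sample gives (d).

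Finally, suppose that (a) fails. Then $\rho(\cP)\ge1$, or all $T_n$ belong to $\cP$. In the first case, Theorem~\ref{thm_lower} refutes (d). In the second case, identify $\N$ computably with $\mathbb{Q}$ and consider the class of all non-decreasing functions $\mathbb{Q}\to\{0,1\}$. It is effectively closed, and its restriction to any $n$ points is contained in $T_{n+1}$. So it satisfies $\cP$ effectively. It is uncountable, whereas a learner has only countably many functions $L(S,\cdot)$. Again (d) fails.
\end{proof}

Item (c) tells us under which conditions the conclusion of Theorem~\ref{thm_computable} can be strengthened from computability to inclusion in a uniformly computable sequence.

For an illustration, the condition that distinct functions have at most $t$ common ones satisfies (a) with $n=t+2$, although it allows Littlestone dimension $t+1$. With $t=1$, this covers all incidence patterns of points and lines in the plane. In contrast, incidence patterns of points and planes in $\mathbb{R}^3$ do not satisfy (a). To obtain $F_n$, take $n$ pairwise skew lines and two planes through each. Put $A_i$ on the $i$th line and $x_i$ on one of its two planes, avoiding all other incidences.

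Now let $D$ be any function from patterns to $\N\cup\{\infty\}$ that is \emph{monotone}, meaning that $D(C')\le D(C)$ whenever $C$ contains $C'$. Define $\mathsf{eff}D(H)$ as the least $d$ such that $H$ effectively satisfies the condition $\{C\mid D(C)\le d\}$, and as $\infty$ if there is no such $d$. When $D$ is the VC dimension, finiteness of $\mathsf{eff}D$ characterizes improper PAC learning by total computable learners~\cite{witness}. No choice of $D$ does the same for online learning.

\begin{cor}\label{cor_nogo}
Let $D$ be monotone. Suppose that $\mathsf{eff}D$ is finite for every class that has a total computable learner with at most 2 mistakes. Then it is also finite for a class $H$ such that every computable learner for $H$ makes infinitely many mistakes on some sequence labeled by a member of $H$.
\end{cor}
\begin{proof}
Split $\N$ computably into infinite sets $A_1,A_2,\ldots$ and points $x_1,x_2,\ldots$, and consider the indicators of all sets $A_i$ and $A_i\cup\{x_i\}$. This class has a total computable learner with 2 mistakes: it predicts 0 until the first label 1 reveals $i$, after which only the label of $x_i$ can be unknown. So the class satisfies $\cP=\{C\mid D(C)\le d\}$ for some $d$. It contains every $F_n$, hence $\rho(\cP)\ge1$, and Theorem~\ref{thm_lower} provides $H$.
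\end{proof}

\section{Effective Littlestone dimension and learning in stages}

Since $\rho(\cL_d)=d-1$, Corollary~\ref{cor_rate} gives $(d-1)k+O(1)$ mistakes for effective Littlestone dimension $d$. For this condition we can find the exact value.

\begin{thm}\label{thm_exact}
Let $d\ge1$.
\begin{enumerate}[(a)]
\item Every class $H$ with $\eldim(H)\le d$ has a total computable staged learner that makes at most $(d-1)k+1$ mistakes in $k$ stages, for every $k$.
\item There is a class $H$ with $\eldim(H)\le d$ such that every computable staged learner for $H$, in some infinite play labeled by a member of $H$, makes at least $(d-1)k+1$ mistakes in the first $k$ stages, for every $k\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
We start with (a). By Proposition~\ref{prop_witness}(c), we may assume that $H$ is effectively closed and $\ldim(H)\le d$. Call a sample $S$ \emph{reducing} if $\ldim(H_S)\le d-1$. Given a reducing sample $S$ and a bound $N$, the learner can apply Proposition~\ref{prop_approx} with $Y=\{0,\ldots,N\}$ and $r=d-1$, and run the SOA on the result. This procedure always answers. If $S$ is consistent with the target, it makes at most $d-1$ mistakes per stage.

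Assume first that some $g\in H$ is consistent with no reducing sample. Then $\ldim(H^x_{g(x)})=d$ for every $x$, so every pair $(x,1-g(x))$ is reducing by Proposition~\ref{prop_littlestone}(b). The function $g$ is computable by Theorem~\ref{thm_computable}. The learner predicts $g$ until its first mistake. It uses the resulting reducing pair for the rest of that stage and in all later stages. This gives at most $1+(d-1)k$ mistakes.

Assume now that every member of $H$ is consistent with some reducing sample. By compactness, finitely many reducing samples suffice for this. Let $N_0$ bound the numbers that occur in them. Then every sample that labels all of $0,\ldots,N_0$ is reducing, as it is either non-realizable or includes all pairs of one of these samples.

In a stage with bound $N$, the learner puts $Y=\{0,\ldots,\max(N,N_0)\}$, computes a pattern $C\supseteq H|_Y$ with $\ldim(C)\le d$, and runs the SOA for $C$. It does so in every stage until some stage has $d$ mistakes. At that point at most one member of $C$ is left. If none is left, the history is not realizable, and the learner predicts 0 from then on. Otherwise, the learner follows the remaining member for the rest of the stage, and uses its graph as a reducing sample in all later stages. When the target is in $H$, this member is the restriction of the target to $Y$. So at most one stage has $d$ mistakes, and all others have at most $d-1$.

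For (b), apply Lemma~\ref{lem_diag} with $X=\{1,\ldots,d\}$, $b=0$, and
\[
K_1=\{0,1\}^X,\qquad K_j=\{h\in\{0,1\}^X\mid h(d)=0\}\quad\text{for } j\ge2.
\]
By (iii), every computable staged learner for $H$ can be made to err $d$ times in the first stage and $d-1$ times in each later one. Since $H$ is effectively closed, it remains to show that $\ldim(H)\le d$.

Take any point $x$, say in the $e$th block. Then $H^x_1\subseteq H_e$. If this block has more than one used cell, then $|H_e|\le2^{d-1}$ by (i) and (ii). If it has exactly one, then members of $H_e$ vanish outside the $d$ points of this cell, so at most $2^{d-1}$ of them equal 1 at $x$. In both cases $|H^x_1|\le2^{d-1}$. A shattered tree of depth $d+1$ with $x$ at the root would require $2^d$ members of $H^x_1$. Hence no such tree exists.
\end{proof}

\end{document}
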